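# The Optimal Learning Curve of Multi-Pass Stochastic Gradient Methods in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory predicts the error of a given multi-pass stochastic gradient algorithm in high dimensions. It does not say how small the error can be made with a given number of gradient evaluations. We answer this question exactly for multi-index models with Gaussian inputs and Gaussian noise in the indices. With $\delta d$ examples in dimension $d$ and a budget of $\kappa d$ per-example gradients, the smallest achievable error is determined by a low-dimensional Volterra equation whose kernel encodes the sampling order. For sampling with replacement it becomes the differential equation $S'=\Phi(S)-S/\delta$, which joins Bayesian online learning to the fixed point of approximate message passing. The lower bound holds for every method whose batch size is large compared with its width, whatever its architecture, loss, optimizer, memory or running time. It also holds for stochastic gradient descent with any sublinear batch size and for stochastic gradient flow. An incremental message-passing algorithm attains it. As consequences, cyclic sampling is optimal among all data-independent orders, and the optimal rates for least squares are explicit.

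## 1 Introduction

Training by stochastic gradient descent (SGD) uses two resources, data and gradient evaluations. In one-pass training they coincide. In multi-pass training they differ, and one wants to know how much a further gradient on an old example is worth.

High-dimensional asymptotics gives precise answers for individual algorithms. One-pass SGD follows ordinary differential equations (Saad and Solla, 1995; Ben Arous et al., 2022). Multi-pass SGD on least squares follows a linear Volterra equation (Paquette et al., 2021). Nonlinear models are described by dynamical mean-field theory (DMFT). This was first done for full or proportional batches (Mignacco et al., 2020; Celentano et al., 2021). Nishiyama and Imaizumi (2026) and Fan and Wang (2026) recently treated the small-batch regime and its diffusion model, the stochastic gradient flow (SGF).

Optimal algorithms are understood at the two extremes. For one pass there is Bayesian online learning (Kinouchi and Caticha, 1992; Opper, 1996). For a fixed number of full-batch iterations, Bayes approximate message passing (AMP) is optimal among first-order methods (Celentano et al., 2020; Montanari and Wu, 2022). Appendix A gives further references.

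Two questions remain open between these extremes.

1. What is the smallest error that a small-batch method can reach with a given dataset and a given number of gradients?
2. How does that error depend on the sampling order, and can the diffusion model learn faster than the algorithms it represents?

We answer both. Our contributions are the following.

- **An exact optimal learning curve.** We give an equation for the optimal error at every budget (Theorem 3.1). We prove the lower bound (Theorem 3.2) and construct an algorithm that matches it (Theorem 3.3).
- **One limit for SGD and SGF.** The two processes have different DMFT equations in general. We show that they obey the same sharp bound, in which time $t$ at temperature $\tau$ counts as $td/\tau$ gradients (Theorem 3.4).
- **Proof technique.** We compare an arbitrary adaptive method with a reference model having independent rows, at a cost $e^{o(d)}$ in likelihood. In that model each example contributes at most the Fisher information it had at its last visit.

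**Table 1.** Exact high-dimensional theories of gradient methods.

| | Bayesian online learning | Full-batch lower bounds | DMFT for SGD and SGF | This paper |
|---|:-:|:-:|:-:|:-:|
| Data reuse | no | yes | yes | yes |
| Small batches | yes | no | yes | yes |
| Lower bound for methods with general memory | no | yes | no | yes |

**Notation.** We write $\preceq$ for the Loewner order and $\odot$ for row-wise multiplication by a vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $Z$ denotes an independent standard Gaussian vector. "With high probability" means with probability tending to one as $d\to\infty$. Constants $C,c>0$ do not depend on $d$.

## 2 Setup

**Data.** Fix the number of indices $m$, a sub-Gaussian law $\pi$ on $\mathbb R^m$, a noise level $\sigma>0$ and a measurable function $\varphi:\mathbb R^m\times[0,1]\to\mathbb R$.

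**Assumption 2.1 (Data distribution).** We have $n/d\to\delta\in(0,\infty)$. The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and rows $x_i$. The target $\theta^*\in\mathbb R^{d\times m}$ has i.i.d. rows with law $\pi$. The labels are
$$
y_i=\varphi(z_i,U_i),\qquad z=X\theta^*+\sigma N,
$$
where $N$ has i.i.d. standard Gaussian entries and the $U_i$ are i.i.d. uniform on $[0,1]$. The arrays $X,\theta^*,N,U$ are independent.

No regularity of $\varphi$ is required. Examples include linear regression, probit classification, and two-layer teacher networks with noisy pre-activations. For $\theta\sim\pi$ we set $\rho=\mathbb E[\theta\theta^\top]$ and $\Sigma=\rho+\sigma^2I$.

**Sampling orders.** Examples are presented in a possibly random order $i_1,i_2,\ldots\in[n]$.

**Assumption 2.2 (Sampling order).** The order is independent of the data and the target. For all $0\le s\le t$, the following limit exists in probability and is deterministic:
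$$
D(s,t)=\lim_{d\to\infty}\frac1d\,\big|\{i_k: sd<k\le td\}\big| .
$$

Thus $D$ counts the distinct examples in a window. It is nonincreasing in $s$, nondecreasing in $t$ and $1$-Lipschitz in each. We put
$$
K(t,s)=-\partial_sD(s,t)\in[0,1].
$$
This is the proportion of the examples drawn at time $s$ that are not drawn again by time $t$. Sampling with replacement has $K(t,s)=e^{-(t-s)/\delta}$. The cyclic order has $K(t,s)=\mathbb I(t-s<\delta)$.

**Mini-batch methods.** A batch size $B$ cuts the order into batches $\mathcal B^k=\{i_{(k-1)B+1},\ldots,i_{kB}\}$.

**Definition 2.3.** A *mini-batch method* with budget $\kappa$, batch size $B$ and width $p$ is given the model, the order, all labels and an independent random seed. In each step $k\le\kappa d/B$ it makes at most $p$ queries of two kinds:

- a forward query $v\mapsto Xv$, with $v\in\mathbb R^d$;
- a backward query $u\mapsto X^\top u$, with $u\in\mathbb R^n$ supported on $\mathcal B^k$.

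It then outputs a matrix $\hat\theta$ with $d$ rows and $o(d)$ columns. Every query, and the output, may be an arbitrary measurable function of everything seen before.

A training step of a network with $p/2$ first-layer units has this form, whatever the later layers and the loss. The optimizer may use momentum, Adam or any preconditioner built from past batch gradients. It may also keep per-example tables, as variance-reduced methods do. Forward queries return predictions on the whole dataset at no cost in budget, which only strengthens the lower bound.

**SGD and SGF.** Following Nishiyama and Imaizumi (2026), fix $p$ and a temperature $\tau>0$. Let $\eta=\tau B$ and $t_k=\eta k/d$. With independent uniform batches of size $B$, SGD on $\mathbb R^{d\times p}$ is
$$
\theta^{k+1}=\theta^k-\eta\Big(\frac1d h_{t_k}(\theta^k)+\frac1B\sum_{i\in\mathcal B^{k+1}}x_i\,\ell_{t_k}(\theta^{k\top}x_i;y_i)^\top\Big).\tag{1}
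$$
With independent Brownian motions $B_i^t$, SGF is
$$
d\theta^t=-\Big(h_t(\theta^t)+\frac1\delta X^\top\ell_t(X\theta^t;y)\Big)dt+\sqrt{\frac\tau\delta}\sum_{i=1}^nx_i\,\ell_t(\theta^{t\top}x_i;y_i)^\top dB_i^t.\tag{2}
$$
Both functions act row by row. The next assumption is used only for these two processes.

**Assumption 2.4 (Function regularity).** The map $h_t(\theta)$ is Lipschitz in $(t,\theta)$, and $\ell_t(r;y)$ is Lipschitz in $(t,r)$ uniformly in $y$. The initialization is independent of the data and the target. The quantity $N_0=d+\|\theta^0\|_F^2+\|\ell_0(0;y)\|_F^2$ satisfies $\mathbb EN_0\le Cd$.

## 3 Main Result

**The learning-curve equation.** We use the two standard functions of Bayes AMP (Aubin et al., 2018). For an $m\times m$ matrix $S\succeq0$, let
$$
F(S)=\mathbb E[\bar\theta\bar\theta^\top],\qquad \bar\theta=\mathbb E[\theta\mid S\theta+S^{1/2}Z].
$$
This is the overlap with the target that signal-to-noise ratio $S$ provides. For $0\preceq Q\prec\Sigma$, let $\omega\sim\mathcal N(0,Q)$, $z=\omega+(\Sigma-Q)^{1/2}Z$ and $y=\varphi(z,U)$. Set
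$$
g_Q(y,\omega)=(\Sigma-Q)^{-1}\,\mathbb E[z-\omega\mid y,\omega],\qquad \mathcal I(Q)=\mathbb E[g_Qg_Q^\top].
$$
This is the Fisher information in one label for a learner with overlap $Q$. With $\Phi=\mathcal I\circ F$, our equation is
$$
\boxed{\;S(t)=\int_0^tK(t,s)\,\Phi(S(s))\,ds,\qquad Q(t)=F(S(t)).\;}\tag{3}
$$
Each example enters (3) once, with the information it carried at its most recent visit. For sampling with replacement, (3) becomes
$$
S'(t)=\Phi(S(t))-\frac{S(t)}{\delta},\qquad S(0)=0.\tag{4}
$$
The term $S/\delta$ is the average information already extracted from the example being drawn.

**Main results.** Assumptions 2.1 and 2.2 are in force throughout.

**Theorem 3.1 (Existence, uniqueness and comparison).** Equation (3) has a unique locally bounded measurable solution on $[0,\infty)$. It is Lipschitz and nondecreasing. If two orders satisfy $D\le\widetilde D$, then $S(t)\preceq\widetilde S(t)$ for all $t$.

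**Theorem 3.2 (Lower bound).** Fix $\kappa,\varepsilon>0$. Take any sequence of mini-batch methods with budget $\kappa$, $p/B\to0$ and $B/d\to0$. Let $P_{\hat\theta}$ project onto the column span of the output. With high probability,
$$
\frac1d\,\theta^{*\top}P_{\hat\theta}\,\theta^*\preceq Q(\kappa)+\varepsilon I .
$$
In particular, if $\hat\theta$ has $m$ columns, then with high probability
$$
\frac1d(\hat\theta-\theta^*)^\top(\hat\theta-\theta^*)\succeq\rho-Q(\kappa)-\varepsilon I .
$$

**Theorem 3.3 (Matching algorithm).** Fix $\kappa,\varepsilon>0$ and any batch size $1\le B=o(d)$. There is a mini-batch method with budget $\kappa$ and width $2m$ such that, with high probability,
$$
\Big\|\frac1d(\hat\theta-\theta^*)^\top(\hat\theta-\theta^*)-\big(\rho-Q(\kappa)\big)\Big\|\le\varepsilon .
$$
It uses forward passes only on the current batch, stores $O(d)$ numbers, and performs $O(d)$ operations per example on average.

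Hence $\rho-Q(\kappa)$ is the optimal error matrix after $\kappa d$ gradients, or $\kappa/\delta$ epochs. For the processes (1) and (2), the condition $p/B\to0$ can be dropped.

**Theorem 3.4 (SGD and SGF).** Suppose Assumption 2.4 holds, and let $Q=F(S)$ with $S$ given by (4). Fix $t,\varepsilon,M>0$. Let $\theta$ be either the SGF (2) at time $t$, or the SGD (1) after $\lfloor td/\eta\rfloor$ steps with any $1\le B=o(d)$. With high probability, every $A\in\mathbb R^{p\times m}$ with $\|A\|\le M$ satisfies
$$
\frac1d(\theta A-\theta^*)^\top(\theta A-\theta^*)\succeq\rho-Q(t/\tau)-\varepsilon I .
$$

The SGF case does not follow from Theorem 3.2, since SGF uses every example at every instant. It holds because the information in randomly weighted gradients depends only on the first two moments of the weights.

Some restriction on the width is needed in Theorem 3.2, because a method with $p\ge B$ can read its batches in full. Some noise is needed as well. If $y=X\theta^*$ and $\theta^*\in\{\pm1\}^d$, a single row and its label determine $\theta^*$ almost surely.

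**Comparison with full-batch lower bounds.** Celentano et al. (2020) and Montanari and Wu (2022) treat a fixed number of Lipschitz full-batch iterations. Their bound is the recursion $S_{k+1}=\delta\Phi(S_k)$. A small-batch method makes a diverging number of iterations in one epoch, so counting iterations can give at best the fixed point of this recursion, with no dependence on $\kappa$. Theorem 3.2 determines the whole curve and requires no continuity of the method.

**Proof sketch.** The proofs are in Appendices B to E. The lower bound has three steps.

1. After orthogonalization, the responses to $T=o(d)$ queries resemble Gaussian observations of $\theta^*$ and $z$ with $2T$ random coefficients. We guess the coefficients on a net and compare likelihoods (Lemma C.2).
2. For each guess, the rows are independent. Backward queries accumulate a signal-to-noise matrix, and the overlap is at most $F$ of that matrix (Lemma C.3).
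3. The score of an example is a martingale in the overlap. Backward queries cannot use its increments after the last visit. Grouping the examples by their last visit gives (3) as an inequality.

The matching algorithm stores the latest score of each example and backpropagates only the change in that score.

## 4 Applications and Special Cases

### 4.1 Online Learning and the AMP Fixed Point

If no example is repeated, then $K=1$ and $S'=\Phi(S)$. This is also the limit $\delta\to\infty$ of (4). It is the curve of Bayesian online learning (Opper, 1996; Manoel et al., 2017). Theorem 3.2 shows that no amount of memory or computation improves on it within Definition 2.3.

For fixed $\delta$, the solution of (4) increases to the least solution of $S=\delta\Phi(S)$, which is the fixed point reached by Bayes AMP. Indeed, $\int_0^tK(t,s)\,ds\le\delta$, so the Picard iterates of (3) from zero stay below every fixed point. The limit of the bounded monotone solution of (4) is itself a fixed point.

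If $\Phi(0)=0$, as in phase retrieval with a centered prior, then $S\equiv0$. No method covered by Theorem 3.2 then improves on the prior mean with $O(d)$ gradients.

The overlap bound also controls prediction. For a bounded loss $L$, define
$$
r(\omega,V)=\inf_{\hat y}\mathbb E\,L\big(\hat y,\varphi(\omega+V^{1/2}Z,U)\big),\qquad \mathscr R(Q)=\mathbb E\,r(Q^{1/2}Z,\Sigma-Q).
$$

**Corollary 4.1 (Test error).** In Theorem 3.2, any predictor that uses a new input $x$ only through $\hat\theta^\top x$ has test error at least $\mathscr R(Q(\kappa))-\varepsilon$ with high probability.

*Proof.* Condition on the training data and $\theta^*$. The new index vector is $\theta^{*\top}P_{\hat\theta}x$ plus a Gaussian vector independent of $\hat\theta^\top x$. The first term has covariance at most $Q(\kappa)+\varepsilon'I$. Revealing a further Gaussian component, so that this covariance is reached, can only lower the Bayes risk. The function $r$ is bounded and continuous for $V\succ0$, since Gaussian laws are continuous in total variation. Let $d\to\infty$ and then $\varepsilon'\to0$. ∎

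### 4.2 Sampling Orders

**Corollary 4.2.** At every budget, the cyclic order maximizes $Q(\kappa)$ among all orders satisfying Assumption 2.2. Moreover,
$$
Q_{\text{replacement}}(\kappa)\preceq Q_{\text{reshuffling}}(\kappa)\preceq Q_{\text{cyclic}}(\kappa).
$$

*Proof.* Every order has $D(s,t)\le\min(t-s,\delta)$, with equality for the cyclic order. Suppose the window $(s,t]$ covers a fraction $\lambda_j$ of epoch $j$. Random reshuffling has $D=\delta(1-\prod_j(1-\lambda_j))$. Sampling with replacement has the smaller value $\delta(1-\prod_je^{-\lambda_j})$. Apply Theorem 3.1 and the monotonicity of $F$. ∎

For an optimal method, therefore, reshuffling between epochs is never better than shuffling once.

### 4.3 Linear Regression

Let $m=1$, $\pi=\mathcal N(0,1)$ and $y=z$. The optimal excess test error is $1/(1+S(\kappa))$, and
$$
\Phi(S)=\Big(\sigma^2+\frac1{1+S}\Big)^{-1}.
$$
Let $\sigma\to0$ after $d\to\infty$. Then $\Phi(S)\to1+S$, and the solutions of (3) converge by Grönwall's inequality. For sampling with replacement, the optimal error becomes
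$$
\frac{\delta-1}{\delta e^{\kappa(1-1/\delta)}-1}\quad(\delta\ne1),\qquad\qquad\frac1{1+\kappa}\quad(\delta=1).\tag{5}
$$

We compare (5) with SGF on the squared loss, started at zero, using Proposition 4.2 of Nishiyama and Imaizumi (2026). At $\delta=\tau=1$ and $\sigma=0$, expanding their Volterra equations gives the error
$$
\frac1{1+\kappa}+\frac{\kappa^5}{30}+O(\kappa^6).
$$
So the plain dynamics is nearly optimal at first. Later it falls behind. Its excess error is at least $\int e^{-2\tau\kappa x}\,d\mu_{\rm MP}(x)$, where $\mu_{\rm MP}$ is the Marchenko–Pastur law. At $\delta=1$ this is of order $\kappa^{-1/2}$, against $\kappa^{-1}$ in (5).

For $\delta>1$ the errors decay as $e^{-\lambda\kappa+o(\kappa)}$, with the following exponents.

| Method | Exponent $\lambda$ | As $\delta\downarrow1$ |
|---|---|---|
| SGF with constant $\tau<2$ | at most $4(1-\delta^{-1/2})^2$ | $O((\delta-1)^2)$ |
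| Optimal, full batch | $(\log\delta)/\delta$ | $\sim\delta-1$ |
| Optimal, with replacement | $1-1/\delta$ | $\sim\delta-1$ |
| Optimal, cyclic | positive root of $\lambda=1-e^{-\lambda\delta}$ | $\sim2(\delta-1)$ |

The second row comes from $S_{k+1}=\delta(1+S_k)$ with $k=\kappa/\delta$. For the last row, $1+S$ solves the renewal equation with kernel $\mathbb I(0\le s\le\delta)$, and $\lambda$ is its Malthusian parameter (Feller, 1971, Section XI.6).

## 5 Discussion

Equation (3) gives the exact trade-off between data and gradient evaluations, and it provides a benchmark for the DMFT of any particular optimizer. Our results concern isotropic Gaussian inputs and data-independent orders, and the matching algorithm knows $\pi$, $\sigma$ and $\varphi$. We do not treat orders that depend on the data, or widths comparable to the batch size.

## A Related Works

**Lower bounds.** Agarwal and Bottou (2015) and Woodworth and Srebro (2016) bound the number of gradients needed to minimize a worst-case finite sum, up to constant or logarithmic factors. We consider statistical error on random data and obtain its exact value. Fu et al. (2026) study the optimality of AMP among low-degree polynomials, a model with no gradient budget. Our proof uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) and the orthogonalization idea of Montanari and Wu (2022). Simchowitz et al. (2018) used likelihood ratios of adaptive matrix-vector queries in a spiked matrix model.

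**One-pass methods and data reuse.** Kinouchi and Caticha (1992) optimize the one-pass perceptron rule. Mignacco and Mori (2025) optimize training protocols by control theory. Manoel et al. (2017) analyze AMP on a stream of fresh batches. Dandi et al. (2024) show that reusing batches enlarges the class of targets that gradient descent learns in finitely many steps.

**Partial updates.** Çakmak et al. (2022) and Rossetti et al. (2024) analyze message passing with partial updates. The latter obtain a state evolution indexed by last update times for a spiked matrix. They also observe numerically that round-robin updates are the most efficient of three schedules. Our algorithm is closely related to theirs, and its table of scores follows the stochastic average gradient method (Le Roux et al., 2012). The main new point here is that no method in Theorem 3.2 can do better.

## B Proof of Theorem 3.1

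**Lemma B.1.** The maps $F$ and $\mathcal I$ are nondecreasing. The map $F$ is Lipschitz, and $\mathcal I$ is Lipschitz on $\{0\preceq Q\preceq\rho+\sigma^2I/2\}$. Consequently $\Phi$ is nondecreasing and Lipschitz, and $0\preceq\Phi\preceq\sigma^{-2}I$.

*Proof.* Let $x$ be a random vector with finite fourth moment, and let $y$ be side information. Put $\mathsf V_S=\operatorname{Cov}(x\mid y,S^{1/2}x+Z)$ and $\mathsf M(S)=\mathbb E\mathsf V_S$. For $\Delta\succeq0$, the derivative of $\mathsf M$ at $S$ in direction $\Delta$ is $-\mathbb E[\mathsf V_S\Delta\mathsf V_S]$ (Payaró and Palomar, 2009; Reeves et al., 2018; applied conditionally on $y$). Hence $\mathsf M$ is nonincreasing and Lipschitz. Taking $x=\theta$ without side information gives $F=\rho-\mathsf M$.

Now take $x=z$ and $V=\Sigma-Q$. Observing $\omega$ is equivalent to observing $z$ at signal-to-noise ratio $V^{-1}-\Sigma^{-1}$. Therefore
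$$
\mathcal I(Q)=V^{-1}-V^{-1}\,\mathsf M(V^{-1}-\Sigma^{-1})\,V^{-1}.
$$
This gives the Lipschitz property and $\mathcal I(Q)\preceq V^{-1}$.

For $Q\preceq Q'$, let $\omega'$ be $\omega$ plus an independent Gaussian increment, and let $V'=\Sigma-Q'$. The Gaussian vector $V'^{-1}(z-\omega')-V^{-1}(z-\omega)$ is uncorrelated with $(z,\omega)$, so it is independent of $(y,\omega)$. Thus $g_Q=\mathbb E[g_{Q'}\mid y,\omega]$, and Jensen's inequality gives $\mathcal I(Q)\preceq\mathcal I(Q')$. ∎

*Proof of Theorem 3.1.* Let $\mathcal TS$ be the integral in (3). We have $\|\mathcal TS(t)-\mathcal T\widetilde S(t)\|\le C\int_0^t\|S-\widetilde S\|\,ds$. So the solution is unique, and the Picard iterates from zero converge locally uniformly.

If $S$ is Lipschitz and nondecreasing, integration by parts gives
$$
\mathcal TS(t)=D(0,t)\Phi(S(0))+\int_0^tD(s,t)\,d\Phi(S(s)).
$$
It follows that $0\preceq\mathcal TS(t')-\mathcal TS(t)\preceq\sigma^{-2}(t'-t)I$ for $t\le t'$. It also follows that $\mathcal TS$ increases with $D$. By Lemma B.1, $\mathcal TS$ increases with $S$. These properties pass to the iterates and to their limit. ∎

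We also need a discrete version. For $J\in\mathbb N$, set $\gamma=\kappa/J$ and
$$
K_{lj}=D((j-1)\gamma,l\gamma)-D(j\gamma,l\gamma)\in[0,\gamma],\qquad1\le j\le l\le J.
$$

**Lemma B.2.** Let $R_0=0$ and $R_1,\ldots,R_J\succeq0$. The following hold with $C$ independent of $J$ and $\varepsilon$.

(a) If $R_l\preceq\sum_{j\le l}K_{lj}\Phi(R_j)+\varepsilon I$ for all $l$, then $R_J\preceq S(\kappa)+C(\varepsilon+\gamma)I$.

(b) If $R_l=\sum_{j\le l}K_{lj}\Phi(R_{j-1})$ for all $l$, then $\|R_J-S(\kappa)\|\le C\gamma$.

*Proof.* Since $S$ and $\Phi$ are Lipschitz, $S(l\gamma)=\sum_{j\le l}K_{lj}\Phi(S(j\gamma))+O(\gamma)$. The same holds with $(j-1)\gamma$ in place of $j\gamma$.

For (a), let $e_l$ be the positive part of the top eigenvalue of $R_l-S(l\gamma)$. Lemma B.1 gives $\Phi(R_j)\preceq\Phi(S(j\gamma))+Ce_jI$. The term $j=l$ is at most $\gamma\sigma^{-2}I$. Hence $e_l\le\varepsilon+C\gamma+C\gamma\sum_{j<l}e_j$, and the discrete Grönwall inequality applies. For (b), argue in the same way with $e_l=\|R_l-S(l\gamma)\|$. ∎

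## C Proof of Theorem 3.2

### C.1 Adaptive projections

**Lemma C.1.** For $M,\varepsilon>0$ there is $c>0$ with the following property. Let $(A_i,\psi_i)_{i\le n}$ be independent pairs with $\mathbb E[\psi_i\mid A_i]=0$ and $\mathbb Ee^{\psi_i^2/M^2}\le2$. Let $P$ be an orthogonal projector of rank at most $cn$, determined by $(A_i)_{i\le n}$ and by randomness independent of all the pairs. Then
$$
\mathbb P(\|P\psi\|^2>\varepsilon n)\le2e^{-cn}.
$$

*Proof.* Let $t_i=\psi_i\mathbb I(|\psi_i|>L)$, $\psi_i''=t_i-\mathbb E[t_i\mid A_i]$ and $\psi'=\psi-\psi''$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb Ee^{(\psi_i'')^2/(8M^2)}\le\mathbb Ee^{t_i^2/(2M^2)}\le1+2e^{-L^2/(2M^2)}.
$$
For large $L$, Markov's inequality gives $\mathbb P(\|\psi''\|^2>\varepsilon n/4)\le e^{-\varepsilon n/(64M^2)}$.

Given the $A_i$ and the extra randomness, $P$ is fixed. The $\psi_i'$ are then independent, centered and bounded by $2L$. Hoeffding's inequality on a $1/2$-net of the unit sphere in the range of $P$ gives
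$$
\mathbb P(\|P\psi'\|^2>\varepsilon n/4)\le5^{cn}e^{-\varepsilon n/(128L^2)}.
$$
Choose $c$ small. ∎

### C.2 Orthogonalization

Write $G=\sqrt dX$ and $\vartheta=\theta^*/\sqrt d$. We include the order in the seed.

Pad each step to exactly $p$ *rounds*, each consisting of one forward query followed by one backward query. Append the columns of the output as final forward queries, with zero backward queries. The number of rounds is $T=o(d)$.

Apply Gram–Schmidt to the queries. This gives orthonormal vectors $v_1,\ldots,v_T\in\mathbb R^d$, where a redundant forward query is replaced by an arbitrary new direction. It also gives orthogonal vectors $u_1,\ldots,u_T\in\mathbb R^n$, where $u_k=0$ for a redundant backward query and $\|u_k\|=1$ otherwise. Let $\mathcal K=\{k:u_k\ne0\}$ and
$$
P_k=I-\sum_{j\le k}v_jv_j^\top,\qquad\Pi_k=I-\sum_{j\le k}u_ju_j^\top,\qquad\xi_k=\Pi_{k-1}Gv_k,\qquad\zeta_k=P_kG^\top u_k .
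$$
By induction on $k$,
$$
G=\sum_{j\le k}\big(\xi_jv_j^\top+u_j\zeta_j^\top\big)+\Pi_kGP_k.\tag{6}
$$
So the responses can be recovered, in order, from the *transcript* $H=(\xi_1,\zeta_1,\ldots,\xi_T,\zeta_T)$. Each query is a function of $y$, the seed and the earlier part of $H$.

Let $\Xi=[\xi_1,\ldots,\xi_T]$, and define
$$
b_k=\vartheta^\top v_k,\qquad V_k=\sigma^2I+\vartheta^\top P_k\vartheta,\qquad E=z-\sum_{k\le T}\xi_kb_k^\top,\qquad a_k=\frac{V_k^{-1}E^\top u_k}{\sqrt d}.
$$
The overlap and the signal-to-noise matrix after $k$ rounds are
$$
Q_k=\sum_{j\le k}b_jb_j^\top=\vartheta^\top(I-P_k)\vartheta,\qquad S_k=\sum_{j\le k}a_ja_j^\top.
$$
All of these are functions of $\Omega=(\theta^*,z,y,\text{seed},H)$. We must show that $Q_T\preceq Q(\kappa)+\varepsilon I$ with high probability.

### C.3 Change of measure

Fix deterministic $\alpha,\beta\in(\mathbb R^m)^T$. Put
$$
S_k'=\sum_{j\le k}\alpha_j\alpha_j^\top,\qquad Q_k'=\sum_{j\le k}\beta_j\beta_j^\top,\qquad V_k'=\Sigma-Q_k',
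$$
and suppose that $V_T'\succeq\sigma^2I/2$.

The *reference law* $\mathbb Q^{\alpha,\beta}$ is defined as follows. Draw $\theta^*$ and the seed as before. Independently, draw $\tilde\xi_k\sim\mathcal N(0,I_n)$ and set $\omega_k=\sum_{j\le k}\tilde\xi_j\beta_j^\top$. Let $z-\omega_T$ have independent $\mathcal N(0,V_T')$ rows, and generate $y$ from $z$. Let $\tilde\zeta_k$ be $\theta^*\alpha_k$ plus independent $\mathcal N(0,I_d)$ noise. Run the method on the transcript
$$
\xi_k=\Pi_{k-1}\tilde\xi_k,\qquad\zeta_k=\mathbb I(k\in\mathcal K)\,P_k\tilde\zeta_k .
$$

For a large constant $C_0$, let $\mathcal G$ be the event
$$
\|\vartheta^\top\vartheta-\rho\|\le d^{-1/4},\qquad\|z\|_F^2+\|\Xi\|^2+\sum_k\|E^\top u_k-\vartheta^\top\zeta_k\|^2\le C_0d.
$$
Let $\mathcal G^{\alpha,\beta}=\mathcal G\cap\{\|(a,b)-(\alpha,\beta)\|\le T/d\}$, with the Euclidean norm on $\mathbb R^{2mT}$.

**Lemma C.2.** We have $\mathbb P(\mathcal G)\to1$. For every event $\mathcal A$ determined by $\Omega$,
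$$
\mathbb P(\mathcal A\cap\mathcal G)\le e^{o(d)}\sup_{\alpha,\beta}\mathbb Q^{\alpha,\beta}(\mathcal A\cap\mathcal G^{\alpha,\beta}).
$$
The supremum is over $\|(\alpha,\beta)\|\le C$ with $V_T'\succeq\sigma^2I/2$.

*Proof.* For a projector $\Pi$ of rank $r$ and $A\in\mathbb R^{n\times m}$, write
$$
\mathsf n_V(\Pi A)=\det(2\pi V)^{-r/2}\exp\big(-\tfrac12\operatorname{tr}(V^{-1}A^\top\Pi A)\big).
$$
For a vector $x\in\mathbb R^m$, $\mathsf n_V(x)$ is the $\mathcal N(0,V)$ density.

*Step 1: the true likelihood.* Let $\mathbb P_0$ be the law under which $z$ has i.i.d. $\mathcal N(0,\Sigma)$ rows independent of $(G,\theta^*)$, with everything else unchanged. Gaussian conditioning shows that under $\mathbb P_0$, given $(\theta^*,z,y,\text{seed})$ and the past,
$$
\xi_k\sim\mathcal N(0,\Pi_{k-1}),\qquad\zeta_k\sim\mathcal N(0,P_k)\quad(k\in\mathcal K).
$$
Given $\Omega$, the matrix $\Pi_TGP_T$ has the law of $\Pi_TG'P_T$ for an independent copy $G'$ of $G$.

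The density of $\mathbb P$ with respect to $\mathbb P_0$ is $\mathsf n_{\sigma^2I}(z-G\vartheta)/\mathsf n_\Sigma(z)$. By (6),
$$
\Pi_T(z-G\vartheta)=\Pi_TE-\Pi_TGP_T\vartheta,\qquad(z-G\vartheta)^\top u_k=E^\top u_k-\vartheta^\top\zeta_k.\tag{7}
$$
Integrating out $\Pi_TGP_T$, the density $\Lambda$ of the law of $\Omega$ satisfies
$$
\mathsf n_\Sigma(z)\,\Lambda=\mathsf n_{V_T}(\Pi_TE)\prod_{k\in\mathcal K}\mathsf n_{\sigma^2I}(E^\top u_k-\vartheta^\top\zeta_k).\tag{8}
$$

*Step 2: the good event.* The bounds on $\vartheta$ and $z$ hold with high probability by Chebyshev's inequality. By (7), the sum in the definition of $\mathcal G$ is at most $\sigma^2\|N\|_F^2$.

Under $\mathbb P_0$, the variable $x^\top\Xi x'$ is sub-Gaussian with variance proxy $1$ for fixed unit vectors $x,x'$. A net argument gives $\mathbb P_0(\|\Xi\|>s)\le9^{n+T}e^{-s^2/8}$. On $\{\|z\|_F^2\le Cd\}$ we have $\Lambda\le e^{C'd}$. Hence $\mathbb P(\mathcal G)\to1$ for large $C_0$.

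On $\mathcal G$ we obtain, in turn,
$$
\|b\|\le C,\qquad\|E\|_F\le C\sqrt d,\qquad\|a\|\le C,\qquad\sum_k\|\vartheta^\top\zeta_k\|^2\le Cd.\tag{9}
$$

*Step 3: the reference likelihood.* The variables $(\theta^*,z,y,\text{seed})$ have the same law under $\mathbb Q^{\alpha,\beta}$ and $\mathbb P_0$. Put $E_k'=z-\sum_{j\le k}\xi_j\beta_j^\top$ and $E'=E_T'$.

Given these variables and $\tilde\xi_1,\ldots,\tilde\xi_{k-1}$, the vector $\tilde\xi_k$ is Gaussian with mean $(z-\omega_{k-1})V_{k-1}'^{-1}\beta_k$ and scalar covariance. Also $\Pi_{k-1}(z-\omega_{k-1})=\Pi_{k-1}E_{k-1}'$. By Bayes' formula, the conditional density of $\xi_k$ with respect to $\mathcal N(0,\Pi_{k-1})$ is therefore
$$
\frac{\mathsf n_{V_k'}(\Pi_{k-1}E_k')}{\mathsf n_{V_{k-1}'}(\Pi_{k-1}E_{k-1}')}.
$$
For $k\in\mathcal K$ the numerator equals $\mathsf n_{V_k'}(\Pi_kE_k')\,\mathsf n_{V_k'}(E'^\top u_k)$, because $u_k\perp\xi_j$ for $j>k$. For $k\notin\mathcal K$ we have $\Pi_k=\Pi_{k-1}$. So these factors telescope.

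For $k\in\mathcal K$, the vector $\zeta_k$ is a Gaussian shifted by $\sqrt dP_k\vartheta\alpha_k$. The density $\Lambda^{\alpha,\beta}$ of the reference law thus satisfies
$$
\mathsf n_\Sigma(z)\,\Lambda^{\alpha,\beta}=\mathsf n_{V_T'}(\Pi_TE')\prod_{k\in\mathcal K}\mathsf n_{V_k'}(E'^\top u_k)\exp\Big(\sqrt d\,\alpha_k^\top\vartheta^\top\zeta_k-\frac d2\alpha_k^\top(V_k-\sigma^2I)\alpha_k\Big).\tag{10}
$$

*Step 4: comparison.* Uniformly on $\mathcal G^{\alpha,\beta}$,
$$
\max_k\big(\|V_k-V_k'\|+\|Q_k-Q_k'\|+\|S_k-S_k'\|\big)=o(1),\qquad\|E-E'\|_F=o(\sqrt d).\tag{11}
$$
By (9), (11) and the Cauchy–Schwarz inequality, replacing $(\alpha,E',V')$ by $(a,E,V)$ changes the logarithm of (10) by $o(d)$.

After this replacement, put $A=\sqrt d\,a_k$ and $x=E^\top u_k-\vartheta^\top\zeta_k$. Since $E^\top u_k=V_kA$, the exponent of the $k$-th factor is
$$
-A^\top x+\frac{\sigma^2}2\|A\|^2\ \ge\ -\frac{\|x\|^2}{2\sigma^2}.
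$$
The right side is the exponent of the $k$-th factor in (8). The normalizing constants differ by at most $C^T=e^{o(d)}$ in total. Hence $\Lambda\le e^{o(d)}\Lambda^{\alpha,\beta}$ on $\mathcal G^{\alpha,\beta}$.

By (9), $\mathcal G$ is covered by $(Cd/T)^{2mT}=e^{o(d)}$ nonempty events $\mathcal G^{\alpha,\beta}$. By (11), each has $V_T'\succeq\sigma^2I/2$ for large $d$. Summing over them proves the lemma. ∎

### C.4 Estimates under the reference law

Call an event *negligible* if its $\mathbb Q^{\alpha,\beta}$-probability is at most $Ce^{-cd}$, uniformly over the $(\alpha,\beta)$ in Lemma C.2. That lemma gives the following principle:

> A statement about $\Omega$ that holds on $\mathcal G^{\alpha,\beta}$ outside a negligible event holds under $\mathbb P$ with high probability.

The matrices below are bounded on $\mathcal G$. To prove a Loewner inequality up to $\varepsilon I$, it therefore suffices to test finitely many unit vectors $w\in\mathbb R^m$.

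Fix such a $w$. Define vectors in $\mathbb R^n$ by
$$
\nu_k=(z-\omega_k)V_k'^{-1}w,\qquad\nu=\nu_T,\qquad\mathsf g_k=\big(w^\top g_{Q_k'}(y_i,\omega_{k,i})\big)_{i\le n}.
$$
Let $\mathcal F_k$ be generated by $y$, $\tilde\xi_1,\ldots,\tilde\xi_k$, the seed, $\theta^*$ and all the $\tilde\zeta_j$. Then $u_k$ is $\mathcal F_k$-measurable.

Each entry of $\nu_k$ has covariance $w$ with the corresponding row of $z$, and is uncorrelated with $\tilde\xi_1,\ldots,\tilde\xi_k$. Hence $\nu_k-\nu_{k-1}$ is independent of $(\mathcal F_{k-1},z)$. Its law is $\mathcal N(0,\lambda_k^2I_n)$, with $\sum_k\lambda_k^2\le w^\top V_T'^{-1}w\le2/\sigma^2$. In particular,
$$
\mathbb E[\nu\mid\mathcal F_k]=\mathbb E[\nu_k\mid\mathcal F_k]=\mathsf g_k,\qquad\mathbb E\,\mathsf g_{k,i}^2=w^\top\mathcal I(Q_k')w.\tag{12}
$$
The rows of $(y,z,\tilde\xi_1,\ldots,\tilde\xi_T)$ are i.i.d. The entries of $\nu$ and $\mathsf g_k$ are uniformly sub-Gaussian, the latter by Jensen's inequality.

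**Lemma C.3.** Fix $\varepsilon>0$. On $\mathcal G^{\alpha,\beta}$, outside a negligible event, every $k\le T$ satisfies
$$
Q_k\preceq F(S_k)+\varepsilon I,\tag{13}
$$
$$
(w^\top S_kw)^{1/2}\le d^{-1/2}\|(I-\Pi_k)\nu\|+\varepsilon.\tag{14}
$$

*Proof.* The projector $I-P_k$ has rank at most $T$. It is determined by $\tilde\zeta_1,\ldots,\tilde\zeta_k$ and by variables independent of $(\theta^*,\tilde\zeta)$. Row by row, these $k$ vectors form a Gaussian observation of $\theta^*$ with signal-to-noise matrix $S_k'$. Let $\bar\theta$ be the corresponding posterior mean. Then
$$
(d\,w^\top Q_kw)^{1/2}=\|(I-P_k)\theta^*w\|\le\|\bar\theta w\|+\|(I-P_k)(\theta^*-\bar\theta)w\|.
$$
By Bernstein's inequality, $\|\bar\theta w\|^2/d$ concentrates exponentially around $w^\top F(S_k')w$. Lemma C.1 bounds the second term. Together with (11) and a union bound over $k$, this proves (13).

For (14), we compare three vectors indexed by $j\le T$:
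$$
(\sqrt d\,w^\top a_j)_j,\qquad(\langle u_j,\nu_j\rangle)_j,\qquad(\langle u_j,\nu\rangle)_j.
$$
Restricted to $j\le k$, the first has norm $(d\,w^\top S_kw)^{1/2}$ and the third has norm $\|(I-\Pi_k)\nu\|$.

We have $\langle u_j,\nu_j\rangle=w^\top V_j'^{-1}E'^\top u_j$. By (9) and (11), the first two vectors differ by $o(\sqrt d)$.

For the last two, write $\nu_l-\nu_{l-1}=\lambda_lZ_l$. Given $(\mathcal F_{l-1},z)$, the variables $Z_{jl}=\langle u_j,Z_l\rangle$ with $j<l$ and $j\in\mathcal K$ are independent standard Gaussians. Fill in fresh standard Gaussians when $j\notin\mathcal K$. The array $(Z_{jl})_{j<l}$ is then i.i.d., and
$$
\sum_j\langle u_j,\nu-\nu_j\rangle^2\le\sum_j\Big(\sum_{l>j}\lambda_lZ_{jl}\Big)^2 .
$$
The right side is stochastically dominated by $2\sigma^{-2}\chi_T^2$. Since $T=o(d)$, it exceeds $\varepsilon^2d/4$ only on a negligible event. ∎

### C.5 Last visits

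Fix $J$. Let block $l$ consist of the batches that end at a position in $((l-1)\gamma d,l\gamma d]$, and let $k_l$ be its last round. For $j\le l$, let $A_{lj}$ be the set of examples that occur in block $j$ and in none of the blocks $j+1,\ldots,l$. These sets depend only on the seed. Since $B=o(d)$, we have $|A_{lj}|/d\to K_{lj}$ in probability.

Fix $l$. Let $\mathcal E_j$ be the space of restrictions to $A_{lj}$ of the vectors in $\operatorname{span}(u_1,\ldots,u_{k_j})$. It is $\mathcal F_{k_j}$-measurable and has dimension at most $T$.

Every original backward query up to round $k_l$ is supported on $\bigcup_jA_{lj}$. Its restriction to $A_{lj}$ vanishes unless the query was made by round $k_j$. Hence
$$
\operatorname{span}(u_1,\ldots,u_{k_l})\subseteq\mathcal E_1\oplus\cdots\oplus\mathcal E_l,
$$
where the sum is orthogonal. It follows that
$$
\|(I-\Pi_{k_l})\nu\|^2\le\sum_{j\le l}\Big(\big\|\mathsf g_{k_j}|_{A_{lj}}\big\|+\big\|P_{\mathcal E_j}(\nu-\mathsf g_{k_j})\big\|\Big)^2.
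$$

By (12), Bernstein's inequality controls the first norm and Lemma C.1 controls the second. We combine this with (11) and (14), and transfer the result by Lemma C.2. For each $\varepsilon>0$, with high probability under $\mathbb P$,
$$
S_{k_l}\preceq\sum_{j\le l}K_{lj}\,\mathcal I(Q_{k_j})+\varepsilon I\qquad(1\le l\le J).\tag{15}
$$

Inequality (13) transfers in the same way. For $\varepsilon\le\sigma^2/2$, it gives $\mathcal I(Q_{k_j})\preceq\Phi(S_{k_j})+C\varepsilon I$ by Lemma B.1. Lemma B.2(a) then yields
$$
S_T=S_{k_J}\preceq S(\kappa)+C(\varepsilon+\gamma)I.
$$
Using (13) once more, $Q_T\preceq Q(\kappa)+C(\varepsilon+\gamma)I$. Both $\varepsilon$ and $\gamma$ are arbitrary, and $P_{\hat\theta}\preceq I-P_T$. This proves the first claim of Theorem 3.2.

The second claim follows from $(\hat\theta-\theta^*)^\top(\hat\theta-\theta^*)\succeq\theta^{*\top}(I-P_{\hat\theta})\theta^*$. ∎

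## D Proof of Theorem 3.3

### D.1 The algorithm

Use the blocks of Section C.5, and let $W_l\in\{0,1\}^n$ indicate the examples in block $l$. Let $\Psi_l:\mathbb R^m\to\mathbb R^m$ be smooth with compact support. Let $g_l(y,\omega)\in\mathbb R^m$ be a finite sum of terms, each an indicator of a Borel set in $y$ times a smooth compactly supported function of $\omega$. These functions are chosen in Section D.3.

Start from $f_0=0$ and from the matrix $\hat\theta_1$ whose rows all equal $\mathbb E\theta$. For $l=1,\ldots,J$, compute
$$
\begin{aligned}
\omega_l&=X\hat\theta_l-f_{l-1}\mathsf B_l^\top,&\qquad f_l&=f_{l-1}+W_l\odot\big(g_l(y,\omega_l)-f_{l-1}\big),\\
Y_l&=X^\top f_l-\sum_{j\le l}\hat\theta_j\mathsf C_{lj}^\top,&\hat\theta_{l+1}&=\Psi_l(Y_l).
\end{aligned}\tag{16}
$$
The output is $\hat\theta_{J+1}$. The deterministic matrices $\mathsf B_l$ and $\mathsf C_{lj}$ are defined below.

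Only the rows of $\omega_l$ in block $l$ are needed. The product $X^\top f_l$ is updated by adding $X^\top(f_l-f_{l-1})$, and this sum splits over the batches of the block. Hence (16) has the width and cost stated in the theorem.

Unrolling the recursion gives
$$
f_l=\sum_{j\le l}c_{lj}\odot g_j(y,\omega_j),\qquad c_{lj}=W_j\prod_{j<i\le l}(1-W_i),
$$
with entrywise products. Since $c_{lj}$ is the indicator of $A_{lj}$,
$$
\frac1d\langle\mathbf 1,c_{lj}\rangle\to K_{lj},\qquad\frac1d\langle c_{lj},c_{lj'}\rangle\to K_{lj}\,\mathbb I(j=j').\tag{17}
$$

### D.2 State evolution

We use the following form of the state evolution theorem (Javanmard and Montanari, 2013; Berthier et al., 2020; Gerbelot and Berthier, 2023). Consider the equations for $\omega_l$, $Y_l$ and $\hat\theta_{l+1}$ in (16), with $r=X\theta^*$. Suppose each $f_l$ is a row-wise Lipschitz function of $(r,\omega_1,\ldots,\omega_l)$ and of side information. Suppose the side information is independent of $X$ and its empirical law converges in $W_2$. Take $\mathsf B_{l+1}=\mathbb E\nabla\Psi_l(Y_l)$ and $\mathsf C_{lj}=\delta\,\mathbb E\nabla_{\omega_j}f_l$. Then the empirical laws of the rows converge in $W_2$, in probability, to the following limits, under which all these expectations are taken.

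- The vector $(r,\omega_1,\omega_2,\ldots)$ is centered Gaussian and independent of the side information. It has the second moments of $(\theta,\hat\theta_1,\hat\theta_2,\ldots)$.
- The vector $Y_l$ is $\delta\,\mathbb E[\nabla_rf_l]\,\theta$ plus independent Gaussian noise of covariance $\delta\,\mathbb E[f_lf_l^\top]$.

Our side information is $(N,U,W_1,\ldots,W_J)$. After conditioning on the order and passing to subsequences, its empirical law converges. By (17) and Gaussian integration by parts in $N$, the recursion does not depend on the subsequence. It reads
$$
\begin{gathered}
(r,\omega_j)\sim\mathcal N(0,\Gamma_j),\qquad y=\varphi(r+\sigma N,U),\\
M_l=\sum_{j\le l}\frac{K_{lj}}\sigma\,\mathbb E[g_jN^\top],\qquad\Delta_l=\sum_{j\le l}K_{lj}\,\mathbb E[g_jg_j^\top],\qquad\hat\theta_{l+1}=\Psi_l(M_l\theta+\Delta_l^{1/2}Z).
\end{gathered}\tag{18}
$$
Here $\Gamma_j$ is the second-moment matrix of $(\theta,\hat\theta_j)$, and $\mathsf C_{lj}=K_{lj}\,\mathbb E\nabla_\omega g_j$.

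It remains to justify (18) when $g_j$ is not Lipschitz in $r$. Replace each indicator of $y$ by a $[0,1]$-valued Lipschitz function of $(z,U)$ that is close to it in $L^2(\mathcal N(0,\Sigma)\otimes\mathrm{Unif})$. The cited theorem applies to this modified iteration.

For fixed functions, every map in (18) is continuous in its matrix arguments. This holds because averaging over $N$ and $U$ produces bounded continuous functions of $(r,\omega_j)$. The same is true of the maps defining $\mathsf B_l$ and $\mathsf C_{lj}$. The law of $(z,U)$ does not depend on these arguments. By induction, the parameters of the modified iteration converge to those of (18) as the approximation improves.

On $\{\|X\|\le C\}$, the iterates (16) are Lipschitz in the indicator arrays and the coefficients, for the norm $d^{-1/2}\|\cdot\|_F$. The original and modified arrays are close in this norm, since the law of $z_i$ tends to $\mathcal N(0,\Sigma)$ in total variation. So (18) describes (16) as well.

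### D.3 Choice of the functions

Let $R_l$ be the sequence in Lemma B.2(b), and put $\bar Q_j=F(R_{j-1})$. Consider first the ideal choices
$$
g_j=g_{\bar Q_j},\qquad\Psi_l(Y)=\mathbb E[\theta\mid R_l\theta+R_l^{1/2}Z=Y].
$$
A posterior mean has $\mathbb E[\theta\hat\theta_j^\top]=\mathbb E[\hat\theta_j\hat\theta_j^\top]=\bar Q_j$. So $(z,\omega_j)$ has the law used to define $\mathcal I(\bar Q_j)$. Moreover, $\mathbb E[N\mid z,\omega_j,y]=\sigma(\Sigma-\bar Q_j)^{-1}(z-\omega_j)$, which gives
$$
\sigma^{-1}\mathbb E[g_jN^\top]=\mathbb E[g_jg_j^\top]=\mathcal I(\bar Q_j).
$$
By induction, $M_l=\Delta_l=R_l$. The final error matrix is $\rho-F(R_J)$, which is within $C\gamma$ of $\rho-Q(\kappa)$. Fix $J$ so that $C\gamma<\varepsilon/2$.

The function classes of Section D.1 are dense in $L^2$ under the ideal laws. We choose approximants in the reverse order $\Psi_J,g_J,\ldots,\Psi_1,g_1$. Suppose the later functions are fixed and reach the required accuracy whenever the earlier parameters lie in a neighborhood of their ideal values. Choose the current function so that its output at the ideal input lies in that neighborhood. By continuity of (18), the same holds for nearby inputs. This completes the induction and the proof. ∎

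## E Proof of Theorem 3.4

Put $\kappa=t/\tau$. Since $\|A\|\le M$, the conclusion is stable under changes of $\theta$ that are small in $d^{-1/2}\|\cdot\|_F$. It therefore suffices to prove the overlap bound for an approximation of each process. In the approximation steps we condition on the data and the initialization, on the event $\{\|X\|\le C\}$.

### E.1 SGD

Let $s=\eta/d$ and $L=\lceil\sqrt{d/B}\,\rceil$. Define $\bar\theta^k$ by (1), with $h$ and $\ell$ evaluated at the time and state of index $L\lfloor k/L\rfloor$.

The mean increment in (1) is $s$ times a Lipschitz function of the state. The centered increments at two points $(t,\theta)$ and $(t',\theta')$ differ in mean square by at most
$$
\frac{\eta^2}{Bn}\sum_i\|x_i\|^2\,\big\|\ell_t(\theta^\top x_i;y_i)-\ell_{t'}(\theta'^\top x_i;y_i)\big\|^2\le Cs\big(\|\theta-\theta'\|_F^2+d|t-t'|^2\big).
$$
The corresponding linear growth bounds give $\mathbb E\|\bar\theta^k\|_F^2\le CN_0$ and $\mathbb E\|\bar\theta^k-\bar\theta^{L\lfloor k/L\rfloor}\|_F^2\le CLsN_0$. Hence $e_k=\mathbb E\|\theta^k-\bar\theta^k\|_F^2$ satisfies
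$$
e_{k+1}\le(1+Cs)e_k+CLs^2N_0.
$$
Thus $e_k\le CLsN_0$ up to time $t$, and $Ls\to0$.

Stopped at its last complete group of $L$ steps, $\bar\theta$ is a mini-batch method of width $2p$ and batch size $LB$. We have $LB\to\infty$ and $LB=o(d)$. A given example is missed by a window of $ud$ draws with probability tending to $e^{-u/\delta}$. These events are negatively correlated across examples, so the order has the kernel of sampling with replacement. Theorem 3.2 now applies.

### E.2 SGF

**Discretization.** Let $\gamma=\kappa/J$ and $\mu=\sqrt{\gamma/\delta}$. The Euler scheme for (2) with step $\tau\gamma$ is
$$
\theta_j=\theta_{j-1}-\tau\gamma\,h(\theta_{j-1})-\tau\mu\,X^\top\big((\mu+Z_j)\odot\ell(X\theta_{j-1};y)\big),\qquad Z_j\sim\mathcal N(0,I_n),
$$
with time indices suppressed. Its mean square error is at most $C\gamma N_0$, by the same Grönwall estimate (see also Nishiyama and Imaizumi, 2026, Appendix G).

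We make two further changes. As in their Appendix D, we clip the entries of $Z_j$ at a large level. We also add $\varepsilon'\chi$ to each backward query, where $\chi\sim\mathcal N(0,I_n)$ is fresh. The noise in each step is independent of the current state. So for fixed $J$, induction on $j$ shows that these changes move $\theta_J$ in mean square by an arbitrarily small multiple of $N_0$.

After rescaling, the backward queries in step $j$ have the form
$$
W_j\odot\phi+\varepsilon'\chi,
$$
where $\phi$ is chosen before $W_j$ is drawn. The entries of the $W_j$ are i.i.d. and bounded. We normalize them so that
$$
\mathbb EW=\mathbb EW^2=q,\qquad q=\frac{\mu^2}{\mu^2+v},
$$
where $v$ is the variance of the clipped Gaussian. Taking $|v-1|\le\gamma$ gives
$$
\delta q(1-q)^{l-j}=K_{lj}+O(\gamma^2),\tag{19}
$$
with $K_{lj}$ computed for sampling with replacement.

Sections C.2 to C.4 do not use the support of the queries. They therefore apply here, with $\theta^0$, $W$ and $\chi$ included in the seed. Let $k_j$ be the last round of step $j$. It remains to prove (15) with an additional error $O(\gamma)$.

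**Conditioning of the queries.** With $\mathbb P$-probability arbitrarily close to one, all the vectors $\phi$ and $\chi$ have norm at most $C\sqrt n$. With high probability, each backward query is also at distance at least $\varepsilon'\sqrt n/2$ from the span of the earlier ones. We restrict to these events, which are determined by $\Omega$. There are only $pJ$ backward queries, so their Gram matrix is at least $cnI$. For every vector $\psi$ it follows that
$$
\|(I-\Pi_{k_l})\psi\|\le Cn^{-1/2}\max\big|\langle W_j\odot\phi+\varepsilon'\chi,\psi\rangle\big|,\tag{20}
$$
where the maximum is over the backward queries of steps $j\le l$.

**The optimal combination of scores.** Work under the reference law, and define
$$
f_0=0,\qquad f_j=f_{j-1}+W_j\odot(\mathsf g_{k_j}-f_{j-1}),\qquad\psi=\nu-f_l.
$$
This is the recursion of variance-optimal hedging (Schweizer, 1995).

Consider one row, and let $\mathcal H_j$ be generated by its entries of $y$, $\tilde\xi_1,\ldots,\tilde\xi_{k_j}$ and $W_1,\ldots,W_{j-1}$. We have $\mathsf g_{k_j}-f_j=(1-W_j)(\mathsf g_{k_j}-f_{j-1})$. By the martingale property (12),
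$$
\mathbb E[\psi\mid\mathcal H_j,W_j]=(1-q)^{l-j}(1-W_j)(\mathsf g_{k_j}-f_{j-1}).
$$
Since $\mathbb E[W(1-W)]=0$, this gives $\mathbb E[W_j\psi\mid\mathcal H_j]=0$.

The vector $\phi$ is determined by the $\mathcal H_j$ of all rows and by independent randomness. Lemma C.1, applied to $W_j\odot\psi$, shows that $|\langle\phi,W_j\odot\psi\rangle|/n$ is arbitrarily small outside a negligible event. Bernstein's inequality gives the same for $|\langle\chi,\psi\rangle|/n$, since $\chi$ is independent of $\psi$. By (20),
$$
\|(I-\Pi_{k_l})\nu\|\le\|f_l\|+\varepsilon\sqrt d .
$$

Finally, $f_l=\sum_jc_{lj}\odot\mathsf g_{k_j}$, with $c_{lj}$ as in Section D.1. In each row,
$$
\mathbb E[c_{lj}]=q(1-q)^{l-j},\qquad\mathbb E[c_{lj}c_{lj'}]=q(1-q)^{l-j}\,\mathbb I(j=j').\tag{21}
$$
The weights are independent of the scores. So Bernstein's inequality and (19) give, outside a negligible event,
$$
\frac1d\|f_l\|^2\le\sum_{j\le l}K_{lj}\,w^\top\mathcal I(Q_{k_j}')w+C\gamma+\varepsilon .
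$$
With (11), (14) and Lemma C.2, this proves (15) up to $O(\gamma)$. The end of Section C.5 now applies unchanged, and letting $\gamma\to0$ completes the proof. ∎

**Remark E.1.** By (19) and (21), these weights satisfy (17) with $K_{lj}$ replaced by $K_{lj}+O(\gamma^2)$. The analysis in Appendix D uses only (17), boundedness of the weights and their independence from the data. Algorithm (16) therefore attains the curve (4) with clipped Gaussian weights in place of sampled batches. In this sense the two noise models have the same optimal learning curve.
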